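# The Limits of Linear Model Selection when Covariate Errors Are Not Normal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A selection rule is loss efficient if the model it picks fits the regression mean asymptotically as well as the best candidate. For corrected least squares with normal errors in $p$ covariates, Zhang, Wang, Ma and Carroll (2017) obtained this property when the smallest candidate risk grows faster than $n^{1/2}p^2$. We ask what any rule can achieve uniformly over errors with known covariance and $q>2$ bounded moments, for fixed designs that satisfy eigenvalue and moment conditions. For a bounded number of candidates, we find the exact order that the smallest risk must exceed. Divergence of this risk is enough if and only if either $q>4$ and $p=o(n)$, or $q=4$ and $p=o(n^{1/2})$. In the other cases there is a diverging threshold. Above it, an explicit criterion is loss efficient. At it, every rule can be made to incur an arbitrarily large multiple of the best loss, with probability almost one half. For arbitrary candidate sets, the growth condition of Zhang et al. is sufficient if and only if $q\ge 8/3$.

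**Some Key Words:** Errors in covariates, Heavy tails, Leverage, Loss efficiency, Lower bound, Model selection.

## 1 Introduction

When covariates are observed exactly, criteria of the $C_p$ type are loss efficient without normality. With a known error variance, four moments and a summability condition on the candidate risks are enough (Li, 1987; Shao, 1997). For a bounded number of candidates, that condition only asks the smallest risk to diverge.

Zhang et al. (2017) developed a parallel theory for covariates measured with error, and Zhang et al. (2019) extended it to model averaging. The criterion of Zhang et al. (2017) comes from Stein's identity for normal measurement errors. It is proved loss efficient when $p^2=o(n)$ and the smallest risk grows faster than $n^{1/2}p^2$, a growth that they attribute to the measurement error. In their Section 2.5 they state that the conclusion survives for certain non-normal errors with dependent components. This leaves open how much non-normality can be tolerated, and how much growth is unavoidable.

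We answer both questions when the error covariance is known. The main result is a lower bound for all selection rules that needs only two nested candidates. A matching criterion shows that the bound is exact for bounded candidate sets. The answer is discontinuous in the number of moments. With four moments, $p^2=o(n)$ is exactly the range in which the classical theory survives. With any more than four, that range becomes $p=o(n)$.

Earlier minimax bounds under measurement error, such as those of Belloni et al. (2017) and Dang et al. (2027), concern rates of estimation or prediction under normal errors. Mitchell and van de Geer (2008) give moment-dependent bounds for empirical risk minimization with exact covariates. We have not found a lower bound for selection under non-normal measurement errors in the literature.

Our constructions use three existing ideas. Moving a normal component between a covariate and its error goes back to Reiersøl (1950). Signal and noise laws are exchanged, for response errors and a different loss, in Section S.4.6.3 of the preprint *Robust Cross-Validation for Regression under Covariate Perturbations* (2026). Hiding probability mass on an event too rare to be sampled is standard in mean estimation (Devroye et al., 2016).

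## 2 Main Methodology and Theoretical Results

### 2.1 Models and notation

We observe
$$Y_i=\mu_i+\epsilon_i,\qquad W_i=X_i+U_i,\qquad i=1,\dots,n,\tag{1}$$
where $\mu_i$ and $X_i\in\mathbb R^p$ are nonrandom. The pairs $(U_i,\epsilon_i)$ are independent and identically distributed with mean zero, and $U_i$ is independent of $\epsilon_i$. The matrix $\Sigma=\mathrm{cov}(U_i)$ is known and may be singular. The variance $\sigma^2$ of $\epsilon_i$ and the error distributions are unknown. All of these may change with $n$. Let $Y,\mu,\epsilon,X,U,W$ be the stacked vectors and matrices. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Candidate $s\in\{1,\dots,S_n\}$ uses $p_{(s)}$ of the covariates, and the subscript $(s)$ denotes restriction to them. Put
$$G_{(s)}=W_{(s)}^{T}W_{(s)}-n\Sigma_{(s)},\qquad \widehat\beta_{(s)}=G_{(s)}^{-1}W_{(s)}^TY,\qquad H_{(s)}=W_{(s)}G_{(s)}^{-1}W_{(s)}^T,$$
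with a generalized inverse if needed. The loss is $L_{(s)}=\|X_{(s)}\widehat\beta_{(s)}-\mu\|^2$. Let $b_{(s)}$ be the residual from projecting $\mu$ on the columns of $X_{(s)}$. The risk that least squares would have without measurement error is
$$R_{(s)}=\|b_{(s)}\|^2+\sigma^2p_{(s)}.$$

A rule $\widehat s$ is a possibly randomized function of $(Y,W)$. It is *loss efficient* if $L_{(\widehat s)}/\min_sL_{(s)}\to1$ in probability. When all candidates are incorrect, Condition (C.1) of Zhang et al. (2017) reads
$$n^{1/2}p^2/\min_sR_{(s)}\to0.\tag{2}$$

In the following conditions, $c_1,c_2>0$ and $q,r>2$ are constants, and $a$ ranges over unit vectors.

**Condition (N.1).** $\sum_i\min\{(a^TX_i)^2,1\}\ge c_1n$, $\ \|Xa\|^2\le c_2n$, $\ \max_j\sum_i|X_{ij}|^r\le c_2n$ and $\|\mu\|^2\le c_2n$.

**Condition (N.2).** $E|a^TU_1|^q\le c_2$, $\ E|\epsilon_1|^q\le c_2$ and $\sigma^2\ge c_1$.

**Condition (N.3).** $\min_sR_{(s)}\ge\xi_n$.

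Condition (N.1) strengthens the design conditions of Zhang et al. (2017) by the truncation and the column moments. It allows rows of high leverage, but no direction may be carried by a few rows alone. Since $R_{(s)}=O(n)$, we consider only $\xi_n=O(n)$.

### 2.2 Critical dimension and lower bounds

Let $\bar q=\min(q,4)$. The critical dimension is $p_n^{\rm c}=n^{1-2/q}$ if $q\le4$, and $p_n^{\rm c}=n$ if $q>4$. We call $p$ *subcritical* if $p/p_n^{\rm c}\to0$ and *supercritical* if $\liminf p/p_n^{\rm c}>0$. Every sequence has a subsequence of one of these types. Define
$$\psi_n=\begin{cases}n^{4/\bar q-1},&p\text{ subcritical},\\ n(p/n)^{\bar q/2-1},&p\text{ supercritical}.\end{cases}\tag{3}$$

| Moments | $p_n^{\rm c}$ | $\psi_n$, subcritical | $\psi_n$, supercritical |
|---|---|---|---|
| $2<q<4$ | $n^{1-2/q}$ | $n^{4/q-1}$ | $n(p/n)^{q/2-1}$ |
| $q=4$ | $n^{1/2}$ | $1$ | $p$ |
| $q>4$ | $n$ | $1$ | $p$ |

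We assume throughout that $2\le p\le\gamma_0n$. Here $\gamma_0$ is a small absolute constant, chosen so that normal designs satisfy (N.1).

**Theorem 1.** *Suppose that $p$ is supercritical, or that $p$ is subcritical and $q<4$. Let $\xi_n=O(\psi_n)$, $K>1$ and $0<\varepsilon<1/2$. There are constants $c_1,c_2,r$ and two nested candidates such that, for all large $n$,*
$$\inf_{\widehat s}\ \sup\ P\Big\{L_{(\widehat s)}\ge K\min_sL_{(s)}\Big\}\ge\frac12-\varepsilon .$$
*The supremum is over models (1) that satisfy (N.1)–(N.3), with $\Sigma=I$, normal $\epsilon_i$ and both candidates incorrect.*

Theorem 1 is proved in Appendix A.1.

**Remark 1.** Tossing a coin fails with probability at most $1/2$, so the probability bound cannot be improved. The constants may depend on $K$ and $\varepsilon$, and the rule is allowed to know them.

Part of the obstruction remains when the error distributions are given.

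**Theorem 2.** *Let $q\le4$, let $p$ be supercritical and let $\xi_n=O(n^{2/q})$. The conclusion of Theorem 1 holds, with $1/(2e)$ in place of $1/2$, when for each $n$ the supremum is restricted to one suitably chosen distribution of $(U_i,\epsilon_i)$ that is known to the rule.*

Theorem 2 is proved in Appendix A.2. Note that $n^{2/q}\asymp\psi_n$ when $p\asymp p_n^{\rm c}$.

### 2.3 A model selection criterion

Let $h_{(s),i}$ be the $i$th diagonal element of $H_{(s)}$. Define
$$C_\delta(s)=Y^T(I-H_{(s)})Y+2\sum_{i:\ \|W_{(s),i}\|^2\le\delta n}h_{(s),i}\big(Y_i-W_{(s),i}^T\widehat\beta_{(s)}\big)^2.\tag{4}$$
The penalty vanishes when $\delta=0$. Apart from the restriction on $i$, it is the sandwich penalty of Takeuchi (1976) for the corrected squared loss; see also Liu and Okui (2013) and Ding et al. (2021). It requires no estimate of $\sigma^2$.

**Theorem 3.** *Assume (N.1)–(N.3). The minimizer of $C_\delta$ is loss efficient in each of the following cases.*

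1. *$q\le4$, $p$ is subcritical, $\sum_s(\psi_n/R_{(s)})^{q/4}\to0$, and $\delta=(p/p_n^{\rm c})^{1/2}$.*
2. *$q>4$, $p$ is subcritical, $S_n$ is bounded, $\xi_n\to\infty$, and $\delta=(p/p_n^{\rm c})^{1/2}$.*
3. *$q\le4$, $p$ is supercritical, $S_n$ is bounded, $\xi_n/\psi_n\to\infty$, and $\delta=0$.*
4. *$q\le4$, $p$ is subcritical, the candidate set is arbitrary, $\xi_n/(p\psi_n)\to\infty$, and $\delta=0$.*

Theorem 3 is proved in Appendix A.3.

**Remark 2.** For $q=4$, case 1 requires $p^2=o(n)$ and $\sum_sR_{(s)}^{-1}\to0$. The latter is the condition of Li (1987) for four moments and exact covariates.

### 2.4 Exact conditions for asymptotic loss efficiency

**Corollary 1.** *Let $p$ be subcritical or supercritical, and let $\xi_n\to\infty$. A rule that is loss efficient for all sequences of problems satisfying (N.1)–(N.3) with bounded $S_n$ exists if and only if $\xi_n/\psi_n\to\infty$.*

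**Corollary 2.** *A rule that is loss efficient for all sequences of problems satisfying (N.1), (N.2) and (2), with arbitrary candidate sets, exists if and only if $q\ge8/3$.*

The corollaries are proved in Appendix A.4.

**Remark 3.** For $q\ge4$, subcritical $p$ and bounded $S_n$, the whole factor $n^{1/2}p^2$ can be removed from (2). For $q<8/3$, condition (2) is too weak for every rule. Hence Theorem 3(1) of Zhang et al. (2017) cannot be extended to that class of errors by any change of criterion.

### 2.5 Discussion on the role of four moments

The following informal calculation explains the supercritical threshold. Suppose a few subjects report all $p$ covariates with errors of size $t\asymp(n/p)^{1/2}$. Their rows in $W$ have length of order $n^{1/2}$, like true covariate vectors of high leverage. A large model nearly fits these rows. That raises its loss if the rows are errors and lowers its loss if they are real, in each case by order $t^2$ per row.

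With $q$ moments, about $nt^{-q}$ such rows can occur. They first appear at $p\asymp n^{1-2/q}$, and their total effect is $nt^{2-q}\asymp n(p/n)^{q/2-1}$. For $p=o(n)$, this is negligible next to the estimation variance, of order $p$, exactly when $q>4$.

## 3 Concluding remarks

For known $\Sigma$ and a bounded candidate set, (3) is the exact threshold for loss efficiency under moment conditions. For growing candidate sets the lower bounds still apply in the worst case, but we have not determined the sharp dependence on $S_n$.

The results concern the loss at the true design points, as in Zhang et al. (2017), and they are uniform statements in which the error distribution may vary with $n$. They do not cover replicate measurements on each subject, which could reveal whether an unusual row is real.

## Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line. We use four standard facts.

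First, a $k\times l$ matrix of independent standard normal or random sign entries, with $l\le k$, has all singular values within $C(l^{1/2}+x)$ of $k^{1/2}$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1).

Second, let $f_T(x)=\min(x^2,T^2)$. For independent random vectors $w_i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$E\sup_{\|a\|=1}\Big|\sum_i\{f_T(a^Tw_i)-Ef_T(a^Tw_i)\}\Big|\le8T\Big(\sum_iE\|w_i\|^2\Big)^{1/2}.\tag{5}$$

Third, if the $w_i$ also have mean zero and $1\le\theta\le2$, symmetrization gives the inequality of von Bahr and Esseen (1965) in the form
$$E\Big\|\sum_iw_i\Big\|^\theta\le4E\Big(\sum_i\|w_i\|^2\Big)^{\theta/2}\le4\sum_iE\|w_i\|^\theta.\tag{6}$$

Fourth, let $(\Delta_i,y_i)$ be independent pairs, each consisting of a mean zero matrix and a mean zero vector. Terms with different index sets $\{i,j\}$ are orthogonal, so
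$$E\Big\|\sum_{i\ne j}\Delta_iy_j\Big\|^2\le2\sum_{i\ne j}E\|\Delta_iy_j\|^2.\tag{7}$$

### A.1 Proof of Theorem 1

Candidate 1 uses the first covariate, and candidate 2 uses the first $d$. Any remaining covariates and their errors are independent standard normal and are omitted from the notation. Let $e_1$ be the first coordinate vector. In A.1 and A.2, the constants $c,C$ are absolute.

**Lemma 1.** *Let $\lambda$ and $M$ be fixed and sufficiently large. Let $d\to\infty$, $\omega\ge Md$ and $0\le\zeta\le(\omega/n)^{1/2}$, with $\lambda\omega/n$ sufficiently small. Suppose that a nonrandom $n\times d$ matrix $A$ and a vector $\beta^0$ satisfy*
$$\|A\|^2\le4\lambda n,\quad\|A\|_F^2\le nd,\quad\tfrac12\lambda\omega\le\|Ae_1\|^2\le2\lambda\omega,\quad A\beta^0=0,\quad\|\beta^0-e_1\|^2\le8\omega/n.\tag{8}$$
*Let $Z,Z',\epsilon^0,\nu$ have independent centered normal entries with variances $1$, $1-\zeta$, $1$ and $\omega/(Mn)$, respectively. Put $W=Z+Z'+A$ and $Y=Ze_1+\nu+\epsilon^0$, and let $G=W^TW-nI$ and $\widehat\beta=G^{-1}W^TY$. Then, with probability at least $1-C/M-o(1)$, we have $G\succeq nI/2$ and*

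*(a) $\|(Z+A)\widehat\beta-Ze_1-\nu\|^2\le C\omega$;*

*(b) $\min_x\|x(Z+A)e_1-Ze_1-\nu\|^2\ge c\lambda\omega$;*

*(c) $n\sum_{j\ge2}\widehat\beta_j^2\ge c\omega$.*

*Proof.* Let $V=Z+Z'$. Since $A$ has rank at most $d$, with probability tending to one
$$\|V^TV-(2-\zeta)nI\|\le C(nd)^{1/2},\qquad\|A^TV\|\le C(\lambda nd)^{1/2}.$$
Both $\lambda d/n$ and $\zeta$ are small, so $G\succeq nI/2+A^TA$.

Because $A\beta^0=0$,
$$g:=W^TY-G\beta^0=(A+V)^T(Y-V\beta^0)+n\beta^0.$$
The pairs $(V_i,Y_i-V_i^T\beta^0)$ are independent and centered normal, with bounded coordinate variances. Hence $Eg=n(e_1-\beta^0+\zeta\beta^0)$ and
$$E\|g-Eg\|^2\le C(\|A\|_F^2+nd)\le Cn\omega/M.$$
Thus $\|g\|^2\le Cn\omega$ with probability at least $1-C/M$. Now $\widehat\beta-\beta^0=G^{-1}g$ and $g^TG^{-1}g\le C\omega$, which yield
$$n\|\widehat\beta-e_1\|^2+\|A\widehat\beta\|^2\le C\omega .$$

With probability tending to one, $\|Z\|^2\le4n$ and $\|\nu\|^2\le2\omega/M$, and (a) follows. Also $\widehat\beta_1\ge1/2$, so for large $\lambda$,
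$$\|A\|\Big(\sum_{j\ge2}\widehat\beta_j^2\Big)^{1/2}\ge\tfrac12\|Ae_1\|-\|A\widehat\beta\|\ge\tfrac14(\lambda\omega)^{1/2}.$$
This proves (c).

Finally, with probability tending to one, $\|Ze_1\|\ge\|Ae_1\|$ and the cosine between these vectors is at most $1/2$ in absolute value. Then
$$\|(x-1)Ze_1+xAe_1\|^2\ge\tfrac12\{(x-1)^2+x^2\}\|Ae_1\|^2\ge\lambda\omega/8,$$
and the bound on $\|\nu\|$ gives (b). □

**Reductions.** Multiplying $(\mu,\epsilon)$ by a constant larger than one scales every $L_{(s)}$ and $\|b_{(s)}\|^2$ by its square and changes only $c_2$. It is therefore enough to make $\min_s\|b_{(s)}\|^2$ at least a fixed multiple of $\psi_n$.

We construct one pair $(Y,W)$ with two decompositions (1), called scenarios I and II. In each, $(X,\mu)$ is random, the three objects $(X,\mu)$, $U$ and $\epsilon$ are independent, and the errors satisfy (N.2) with $\Sigma=I$. We find an event $\mathcal E$ of probability at least $1-2\varepsilon$ on which:

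- both pairs $(X,\mu)$ satisfy (N.1) and the bound on $\|b_{(s)}\|^2$;
- $L_{(1)}\ge KL_{(2)}$ in scenario I;
- $L_{(2)}\ge KL_{(1)}$ in scenario II.

For any rule, one of $P(\widehat s=1,\mathcal E)$ and $P(\widehat s=2,\mathcal E)$ is at least $1/2-\varepsilon$. Conditioning on $(X,\mu)$ in the corresponding scenario then gives a nonrandom design with the required property.

Consider a matrix with independent centered normal rows whose common covariance lies between $I$ and $2I$. With probability tending to one, it satisfies the design bounds in (N.1) with $c_1=0.4$ and $r=4$. The first bound follows from $E\min\{N(0,1)^2,1\}>1/2$, inequality (5) with $T=1$ and $\gamma_0$ small, and the bounded differences inequality. The second follows from the singular value bound. The third follows from Gaussian concentration of the $\ell_4$ norm of each column.

**The supercritical case.** We choose $\lambda$ large, then $M$ large, and then $\gamma>0$ small. Set
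$$d=\min(p,\lfloor\gamma n\rfloor),\qquad \pi=M(d/n)^{\bar q/2},\qquad t^2=\lambda n/d,\qquad v=\pi t^2,$$
$$\omega=nv/\lambda=Mn(d/n)^{\bar q/2-1}.$$
Then $d\to\infty$, $\omega\ge Md$ and $\omega\asymp\psi_n$. Moreover, $\pi\le v\le\lambda M\gamma^{\bar q/2-1}$, which is as small as we wish.

The rows of the $n\times d$ matrix $A$ are independent. Each is zero with probability $1-\pi$, and otherwise has independent entries $\pm t$ with equal probabilities. Independently of $A$, let $Z,B,F$ have independent centered normal entries with variances $1$, $v$ and $1-v$. With $\epsilon^0,\nu$ as in Lemma 1, put
$$W=Z+B+F+A,\qquad Y=Ze_1+\nu+\epsilon^0.$$
The two scenarios are
$$\begin{array}{llll}\text{I:}&X=Z+A,&U=B+F,&\mu=Ze_1+\nu;\\ \text{II:}&X=Z+B,&U=A+F,&\mu=Xe_1/(1+v)+\nu,\end{array}$$
with $\epsilon=Y-\mu$ in each.

*The errors.* In scenario II, $Ze_1-Xe_1/(1+v)$ is uncorrelated with the normal matrix $X$. So $\epsilon$ is normal and independent of $(X,\mu,U)$. In both scenarios $\Sigma=I$. By Khintchine's inequality, $E|a^TA_i|^q$ is at most a constant depending on $q$ times
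$$\pi t^q=M\lambda^{q/2}(n/d)^{(q-\bar q)/2}.$$
This is bounded, since either $q=\bar q$ or $d\asymp n$. Thus (N.2) holds.

*The matrix $A$.* Let $N$ be its number of nonzero rows. If $q\le4$ and $d=p$, then $n\pi=M(p/p_n^{\rm c})^{q/2}$. Otherwise $n\pi\asymp n$. So for $M$ large, whatever the value of $\gamma$, Chebyshev's inequality gives $n\pi/2\le N\le2n\pi$ with probability at least $1-\varepsilon/2$ for all large $n$.

On this event $N\le2vd/\lambda$. Consider the $N\times d$ matrix of signs and its submatrix of last $d-1$ columns. With probability tending to one, both have all $N$ singular values in $[d^{1/2}/2,2d^{1/2}]$. We can then cancel $Ae_1$ by a combination of the other columns whose coefficient vector has squared norm at most $4N/d\le8\omega/n$. Since $\|Ae_1\|^2=Nt^2$ and $\|A\|_F^2=Nt^2d$, all of (8) holds. We apply Lemma 1 conditionally on $A$, with $Z'=B+F$ and $\zeta=0$.

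*The designs.* Adding $A$ to $Z$ changes at most $2n\pi$ rows. Also $\|A\|^2\le4\lambda n$ and $\sum_i|A_{ij}|^{\bar q}\le2M\lambda^{\bar q/2}n$. Hence both scenarios satisfy (N.1) with $r=\bar q$. The normal vector $\nu$ is independent of $(X,\mu-\nu)$. So, conditionally on these, $(Mn/\omega)\|b_{(s)}\|^2$ is noncentral chi-squared with at least $n-d$ degrees of freedom. It follows that $\|b_{(s)}\|^2\ge\omega/(2M)$ with probability tending to one.

*The losses.* In scenario I, parts (a) and (b) of Lemma 1 give $L_{(1)}/L_{(2)}\ge c\lambda$.

In scenario II, we have $X^TX\succeq nI/2$ and $\|\nu\|^2\le2\omega/M$ with probability tending to one. Part (c) then gives $L_{(2)}\ge c\omega$ for large $M$. For the first candidate,
$$\widehat\beta_{(1)}-\frac1{1+v}=G_{(1)}^{-1}\sum_i\Big(W_{i1}Y_i-\frac{W_{i1}^2-1}{1+v}\Big).$$
The summands have mean zero and variance at most $C(1+\pi t^4)$, where $\pi t^4=\lambda^2\omega/d=o(\omega)$. On the event $G_{(1)}\ge n/2$, it follows that $L_{(1)}=\|\nu\|^2+o_p(\omega)$. Hence $L_{(2)}/L_{(1)}\ge cM$.

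The exceptional events have total probability at most $\varepsilon/2+C/M+o(1)$. Taking $\lambda$ and $M$ large completes this case.

**The subcritical case with $q<4$.** Take
$$d=2,\qquad \alpha^2=1/(2K),\qquad u=(\alpha,1)^T,\qquad \pi=\varepsilon/n,\qquad t=n^{1/q},\qquad v=\pi t^2.$$
Then $v\to0$ and $nv^2=\varepsilon^2\psi_n\to\infty$.

Each row of $A$ equals $\pm tu^T$ with probability $\pi/2$ each, and is zero otherwise. The rows of $Z,B,F$ are centered normal with covariances $I$, $vuu^T$ and $I-vuu^T$. Let $\nu_i\sim N(0,v^2\alpha^4)$ and $\epsilon_i^0\sim N(0,1)$. All of these are independent. With $\beta^0=e_1+v\alpha u$, put
$$W=Z+B+F+A,\qquad Y=Z\beta^0+\nu+\epsilon^0.$$
Define $X$ and $U$ in the two scenarios as before. Let $\mu=Z\beta^0+\nu$ in scenario I and $\mu=Xe_1+\nu$ in scenario II.

In scenario II, $\mathrm{cov}(X_i,\epsilon_i)=\beta^0-(I+vuu^T)e_1=0$, which gives the required independence. Condition (N.2) holds because $\pi t^q=\varepsilon$.

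With probability at least $1-\varepsilon$, we have $A=0$. Given this event, (N.1) and $\|b_{(s)}\|^2\ge nv^2\alpha^4/2$ hold with probability tending to one, as above. The central limit theorem gives
$$\widehat\beta_{(2)}=\beta^0+O_p(n^{-1/2}),\qquad\widehat\beta_{(1)}=1+v\alpha^2+O_p(n^{-1/2}).$$
Since $n^{-1/2}=o(v)$,
$$\frac{(L_{(1)},L_{(2)})}{nv^2}\to\begin{cases}(\alpha^2+\alpha^4,\ \alpha^4)&\text{in scenario I},\\(2\alpha^4,\ \alpha^2+2\alpha^4)&\text{in scenario II},\end{cases}$$
in conditional probability. The two loss ratios tend to $1+2K$ and $1+K$. □

### A.2 Proof of Theorem 2

Take $\lambda,M$ large and $d=\lfloor\gamma n^{1-2/q}\rfloor$. Choose $\gamma$ so small that $\gamma^2M\le1$ and $d\le p$ for large $n$. Set
$$\pi=1/n,\qquad t^2=\lambda n/d,\qquad v=\pi t^2=\lambda/d,\qquad\omega=n/d\asymp n^{2/q},$$
and define $Z,A,F,\nu,\epsilon^0$ as in the supercritical case.

In both scenarios let $U=A+F$, $\epsilon=\epsilon^0$ and $\mu=Ze_1+\nu$. Condition (N.2) holds because $\pi t^q=O(1)$. In scenario I let $X=Z+A'$, where $A'$ is an independent copy of $A$ conditioned to have exactly one nonzero row. In scenario II let $X=Z$. The design conditions and the bound on $\|b_{(s)}\|^2$ follow as in A.1.

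The law of $(Y,W)$ in scenario I given $N=0$ equals its law in scenario II given $N=1$. Under this common law, Lemma 1 applies with $\zeta=v$. Indeed, $\omega\ge Md$ and $nv^2=o(\omega)$, and a matrix with one such row satisfies (8) with $\|\beta^0-e_1\|^2=1/(d-1)$.

In scenario I we obtain $L_{(1)}/L_{(2)}\ge c\lambda$. In scenario II we obtain $L_{(2)}\ge c\omega$, while
$$\sum_i(W_{i1}Y_i-W_{i1}^2+1)=O_p(n^{1/2}+t^2).$$
Since $t^4/n=o(\omega)$, we again have $L_{(1)}=\|\nu\|^2+o_p(\omega)$ and $L_{(2)}/L_{(1)}\ge cM$.

Thus every rule loses a factor $K$ with conditional probability at least $1/2-\varepsilon$ in one of the scenarios. Both conditioning events have probability tending to $1/e$. Conditioning on $(X,\mu)$ and rescaling as in A.1 finishes the proof. □

### A.3 Proof of Theorem 3

Constants may now depend on $c_1,c_2,q,r$, but not on $s$. We may assume $r\le\bar q$. In all four cases $p=o(n)$. In case 3 this is because $\psi_n=o(\xi_n)=o(n)$.

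**Lemma 2.** *With probability tending to one, simultaneously for all subsets $s$ of the covariates,*
$$G_{(s)}\succeq c_1nI/2,\qquad X_{(s)}^TX_{(s)}+W_{(s)}^TW_{(s)}+U_{(s)}^TU_{(s)}\preceq CG_{(s)}.\tag{9}$$

*Proof.* Let $u=a^TU_1$. For a large constant $T$ and all real $x$,
$$Ef_T(x+u)\ge\min(x^2,1)+Eu^2-c_1/4.$$
To see this, choose $x_0$ with $P(|u|\le x_0/2)\ge1/2$ and $x_0^2/8\ge1+Eu^2$ for all $a$. If $|x|>x_0$ and $T\ge x_0$, the left side is at least $x_0^2/8$. If $|x|\le x_0$, truncation removes at most $T^{2-q}E|x+u|^q\le c_1/4$.

Sum this inequality over $x=a^TX_i$, and use (N.1) and (5). Uniformly in $a$,
$$\|Wa\|^2\ge n(a^T\Sigma a+3c_1/4)-O_p\{(np)^{1/2}\}.$$
This proves the first claim. The second follows from $W^TW=G+n\Sigma$ and $U^TU\preceq2W^TW+2X^TX$, applied to each subset. □

We work on the event (9). Fix a candidate, drop its subscript, and write $d=p_{(s)}$. Define
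$$\Gamma=X^TX,\quad\beta=\Gamma^{-1}X^T\mu,\quad\eta=\epsilon-U\beta,\quad g_0=W^T\eta+n\Sigma\beta,\quad g=g_0+U^Tb.$$
Then $\|\beta\|\le C$, $E|\eta_i|^q\le C$ and $cd\le R\le Cn$. Jensen's inequality gives
$$n^{-1}\sum_i\|X_i\|^r\le Cd^{r/2},\qquad E\|U_1\|^q\le Cd^{q/2}.\tag{10}$$
Since $\widehat\beta-\beta=G^{-1}g$ and $X^Tb=0$,
$$L=\|b\|^2+\|XG^{-1}g\|^2,\qquad Y^T(I-H)Y=\|b+\eta\|^2-n\beta^T\Sigma\beta-g^TG^{-1}g.\tag{11}$$

Let $\rho=n(nR)^{-\bar q/4}$. In cases 1–3, $\sum_s\rho_{(s)}\to0$, and $1/R\le\rho$ for large $n$. All $o_p$ and $O_p$ terms below are uniform over the candidates. To show that a variable is $o_p(R)$, it suffices to show that its absolute value exceeds $\varepsilon R$ with probability at most $C_\varepsilon\rho$, for each $\varepsilon\in(0,1)$.

**Step 1: the corrected residual sum of squares.** Let $\beta^*,\eta^*$ belong to a candidate of smallest risk, with coefficient vectors padded by zeros. Put $\Lambda=\|\eta^*\|^2-n\beta^{*T}\Sigma\beta^*$, which does not depend on $s$.

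By (N.1), $\|\beta-\beta^*\|^2\le CR/n$. The Cauchy–Schwarz inequality then gives
$$E|\eta_i^2-\eta_i^{*2}|^{\bar q/2}\le C(R/n)^{\bar q/4}.$$
By (6), the centered sum $\|\eta\|^2-n\beta^T\Sigma\beta-\Lambda$ exceeds $\varepsilon R$ in absolute value with probability at most $C_\varepsilon\rho$. The same holds for $b^T\eta$, whose variance is at most $CR$. Hence
$$Y^T(I-H)Y=\Lambda+\|b\|^2-g^TG^{-1}g+o_p(R).\tag{12}$$

**Step 2: the size of the variance term.** Let
$$D=\sum_i\eta_i^2W_i^T\Gamma^{-1}W_i.$$
By (N.2) and the Paley–Zygmund inequality, for all real $x$,
$$4E\min\{(\epsilon_1-x)^2,1\}\ge E\min\{(\epsilon_1-\epsilon_2)^2,1\}\ge c.$$
Also $\sum_iE\|W_i\|^2\ge c_1nd$. By conditioning on $U_i$ and using (10), we see that
$$n^{-1}\sum_i\min(\eta_i^2,1)\min(\|W_i\|^2/d,C_0)$$
has mean at least $c$ for a large constant $C_0$. Hoeffding's inequality gives $D\ge cd$ except with probability $e^{-cn}\le C\rho$. So, with probability tending to one, every candidate satisfies
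$$\|b\|^2+D\ge c(D+R).\tag{13}$$

**Step 3: the quadratic form in $g_0$.** We show that
$$g_0^T\Gamma^{-1}g_0=D+o_p(D+R).\tag{14}$$

Let $T=(nR)^{1/4}$, so that $nT^{-\bar q}=\rho$ and $T^{4-\bar q}=R\rho$. Put $\widetilde\eta_i=\eta_i1(|\eta_i|\le T)$. Then $\widetilde\eta=\eta$ except with probability $C\rho$. Hölder's inequality gives
$$E\widetilde\eta_i^4+E\{(a^TU_i)^2\widetilde\eta_i^2\}\le CR\rho .$$
In particular, for nonrandom weights $0\le w_i\le C$ with $\sum_iw_i\le Cd$, Chebyshev's inequality gives
$$\sum_iw_i\eta_i^2\le C\sum_iw_i+o_p(R).\tag{15}$$

Let $\kappa=E(U_1\widetilde\eta_1)$. Then $\|\kappa\|\le C$ and $\|\kappa+\Sigma\beta\|\le CT^{2-\bar q}$. Define the centered vectors
$$x_i=\Gamma^{-1/2}X_i\eta_i,\qquad u_i=\Gamma^{-1/2}(U_i\widetilde\eta_i-\kappa).$$
When $\widetilde\eta=\eta$,
$$\Big\|\Gamma^{-1/2}g_0-\sum_i(x_i+u_i)\Big\|^2\le CR\rho^2,\qquad\Big|\Big(\sum_i\|x_i+u_i\|^2\Big)^{1/2}-D^{1/2}\Big|\le C.$$
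It remains to bound the terms with $i\ne j$ in $\|\sum_i(x_i+u_i)\|^2$.

We have $\sum_i\mathrm{cov}(x_i)\preceq CI$ and $\mathrm{cov}(u_i)\preceq CR\rho I/n$. By (7), the sums $\sum_{i\ne j}x_i^Tx_j$ and $\sum_{i\ne j}x_i^Tu_j$ have second moments at most $CdR\rho$. So both are $o_p(R)$.

For the last sum, consider the martingale
$$M_k=\Big\|\sum_{i\le k}u_i\Big\|^2-\sum_{i\le k}\|u_i\|^2,$$
and put $M^*=\max_k|M_k|$ and $D_u=\sum_i\|u_i\|^2$. Its predictable quadratic variation satisfies
$$\langle M\rangle_n\le CR\rho\,(D_u+M^*).$$
Stopping and Kolmogorov's inequality give $P(M^*\ge x,\langle M\rangle_n\le y)\le y/x^2$.

Suppose $M^*>\varepsilon(D_u+R)$. Then $x\le M^*<2x$ for some $x=2^k\varepsilon R$ with $k\ge0$, and therefore $\langle M\rangle_n\le CR\rho x/\varepsilon$. Summing over $k$ bounds the probability of this event by $C\rho/\varepsilon^2$.

Finally, (15) with $w_i=X_i^T\Gamma^{-1}X_i$ gives $\sum_i\|x_i\|^2=O_p(R)$, and hence $D_u=O_p(D+R)$. This proves (14).

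**Step 4: replacing $\Gamma$ by $G$.** Let $\mathcal I=\{i:\|W_i\|^2\le\delta n\}$. In cases 1 and 2 we prove
$$\|U^Tb\|^2=o_p(nR),\tag{16}$$
$$\|X(G^{-1}-\Gamma^{-1})g\|^2=o_p(D+R),\tag{17}$$
$$\sum_{i\in\mathcal I}h_i\eta_i^2=D+o_p(D+R).\tag{18}$$

*Case 1.* First consider all $p$ covariates. By (10), $\max_i\|U_i\|^2=O_p(pn^{2/q})=O_p(\delta^2n)$. Furthermore,
$$\|E\{U_1U_1^T1(\|U_1\|^2>n)\}\|\le C(p/n)^{q/2-1},$$
$$nE\{\|U_1\|^41(\|U_1\|^2\le n)\}\le Cn^2(p/p_n^{\rm c})^{q/2},\qquad E\|X^TU\|_F^2\le Cnp^2.$$
The first two bounds control the bias and the Frobenius variance of the truncated version of $U^TU$. It follows that, for all subsets simultaneously,
$$\|G-\Gamma\|=o_p(n).\tag{19}$$

The diagonal part of $\|U^Tb\|^2$ is at most $R\max_i\|U_i\|^2$. By (7), the rest has variance at most $CdR^2$. It therefore exceeds $\varepsilon nR$ with probability at most $C_\varepsilon d/n^2\le C_\varepsilon\rho$. This proves (16), and (17) follows from (14), (16) and (19).

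By (19), $h_i=\{1+o_p(1)\}W_i^T\Gamma^{-1}W_i$ uniformly in $i$. With probability tending to one, every $i\notin\mathcal I$ has $\|X_i\|\ge\|W_i\|/2$. These rows contribute at most $C\sum_iw_i\eta_i^2$ to $D$, where
$$w_i=n^{-1}\|X_i\|^21(\|X_i\|^2>\delta n/4)\le c_2.$$
By (10), $\sum_iw_i\le Cd\{p/(\delta n)\}^{r/2-1}=o(d)$. Now (15) gives (18).

*Case 2.* Since $S_n$ is bounded, we may treat each candidate separately. The bound $E\|U^Tb\|^2\le CdR$ gives (16).

Put $\alpha=(n/p)^{1/8}$ and $J_i=1(|\eta_i|\le\alpha,\ \|W_i\|^2\le\alpha^2d)$. With $\theta=\min(r/2,q/4)>1$, (10) gives
$$n^{-1}\sum_iE(\eta_i^2\|W_i\|^2/d)^\theta\le C,\qquad n^{-1}\sum_iP(J_i=0)\le C/\alpha^2\to0.$$
By Hölder's inequality,
$$\sum_iE\{\eta_i^2\|W_i\|^2(1-J_i)\}=o(nd).\tag{20}$$
This is the only place where $q>4$ is needed in place of $q\ge4$.

Let $y_i=\Gamma^{-1}\{W_i\eta_iJ_i-E(W_i\eta_iJ_i)\}$ and $y=\sum_iy_i$. Then $\|y_i\|\le\ell:=C\alpha^2d^{1/2}/n$. By (16) and (20), $\|g-\Gamma y\|^2=o_p(nR)$. Moreover,
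$$\|X(G^{-1}-\Gamma^{-1})g\|^2\le Cn^{-1}\{\|g-\Gamma y\|^2+\|(G-\Gamma)y\|^2\}.$$

Write $G-\Gamma=\sum_i\Delta_i$, where $\Delta_i=X_iU_i^T+U_iX_i^T+U_iU_i^T-\Sigma$. Conditions (N.1) and (N.2) give
$$\sum_iE\|\Delta_ia\|^2\le Cnd,\qquad\sum_iE\|\Delta_i\|_F^2\le Cnd^2.$$
By (7), $E\|\sum_{i\ne j}\Delta_iy_j\|^2\le Cn^2d\ell^2$. The sum $\sum_i\Delta_iy_i$ has total variance at most $Cnd^2\ell^2$. Its mean has norm at most $\ell\sup_a\sum_iE\|\Delta_ia\|\le Cnd^{1/2}\ell$. Therefore
$$E\|(G-\Gamma)y\|^2\le C\alpha^4d^2=o(nd),$$
which proves (17).

For (18), note that $J_i=1$ implies $i\in\mathcal I$. By (9) and (20), the rows with $J_i=0$ contribute $o_p(d)$ to both sides. The remaining difference is $\mathrm{tr}\{\Omega(G^{-1}-\Gamma^{-1})\}$, where
$$0\preceq\Omega=\sum_iJ_i\eta_i^2W_iW_i^T\preceq\alpha^2W^TW.$$
Since $\|G-\Gamma\|_F=O_p(n^{1/2}d)$, we have $\|\Omega\|_F=O_p(\alpha^2nd^{1/2})$ and $\|G^{-1}-\Gamma^{-1}\|_F=O_p(n^{-3/2}d)$. The trace is thus $O_p\{d(p/n)^{1/4}\}=o_p(d)$.

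**Step 5: conclusion in cases 1 and 2.** By (14), (16) and (17), both $\|XG^{-1}g\|^2$ and $g^TG^{-1}g=(X\Gamma^{-1}g)^TXG^{-1}g$ equal $D+o_p(D+R)$.

The residual vector is $\eta+b-WG^{-1}g$, and $0\le h_i\le C\delta$ on $\mathcal I$. By (9),
$$\sum_{i\in\mathcal I}h_i(Y_i-W_i^T\widehat\beta-\eta_i)^2\le C\delta(\|b\|^2+g^TG^{-1}g)=o_p(D+R).$$
Together with (18), this shows that the penalty in (4) is $2D+o_p(D+R)$.

By (11) and (12), both $L$ and $C_\delta(s)-\Lambda$ equal $\|b\|^2+D+o_p(D+R)$. By (13), $C_\delta(s)-\Lambda=L_{(s)}\{1+o_p(1)\}$ uniformly in $s$. This implies loss efficiency.

**Step 6: case 3.** Now let $J_i=1(\|U_i\|^2\le n)$. By Hölder's inequality and (10),
$$E\{\eta_1^2\min(\|U_1\|^2,n)\}\le n^{2-q/2}E(\eta_1^2\|U_1\|^{q-2})\le C\psi_n.\tag{21}$$
Decompose
$$g_0=X^T\eta+\sum_i\{U_i\eta_iJ_i-E(U_i\eta_iJ_i)\}+\sum_iU_i\eta_i(1-J_i)-nE\{U_1\eta_1(1-J_1)\}.$$
We bound $z^TG^{-1}z$ for each of these four terms $z$, using (9) and (21).

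- The first gives $O_p(d)$, and $d\le\psi_n$.
- The second gives $O_p\{E(\eta_1^2\|U_1\|^2J_1)\}=O_p(\psi_n)$.
- Since $UG^{-1}U^T\preceq CI$, the third gives at most $C\sum_i\eta_i^2(1-J_i)=O_p(\psi_n)$.
- By the Cauchy–Schwarz inequality, the fourth gives at most $CnE\{\eta_1^2(1-J_1)\}\le C\psi_n$.

As $E\|U^Tb\|^2\le CdR$, we obtain $g^TG^{-1}g=o_p(R)$. Also $\|b\|^2=R\{1+o(1)\}$. By (9), (11) and (12), both $L$ and $Y^T(I-H)Y-\Lambda$ equal $R\{1+o_p(1)\}$. This gives loss efficiency for $\delta=0$.

**Step 7: case 4.** Let symbols without a subscript now refer to all $p$ covariates. The proof of (19) did not use summability, so (19) still holds. We have
$$g=X^T\eta+U^Tb+\sum_i(U_i\eta_i+\Sigma\beta).$$
The first two terms have squared norm $O_p(np)$. By (6) with $\theta=q/2$, the last has squared norm $O_p(pn^{4/q})$. Hence
$$\|X(\widehat\beta-\beta)\|^2=O_p(p\psi_n)=o_p(\xi_n).$$

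With $\widehat\beta_{(s)}$ padded by zeros,
$$Y^T(I-H_{(s)})Y=Y^T(I-H)Y+(\widehat\beta_{(s)}-\widehat\beta)^TG(\widehat\beta_{(s)}-\widehat\beta),$$
$$L_{(s)}=\|b\|^2+\|X(\widehat\beta_{(s)}-\beta)\|^2.$$
Also $L_{(s)}\ge\|b_{(s)}\|^2\ge\xi_n-\sigma^2p$. By (19), the criterion equals $L_{(s)}\{1+o_p(1)\}$ plus a term free of $s$, uniformly in $s$. □

### A.4 Proofs of the corollaries

For Corollary 1, sufficiency follows from cases 1–3 of Theorem 3. When $q>4$ and $p$ is supercritical, $\psi_n\asymp n$, so $\xi_n/\psi_n\to\infty$ cannot occur. Conversely, suppose that $\xi_n/\psi_n$ is bounded along a subsequence. Since $\xi_n\to\infty$, we are not in a case with $\psi_n=1$, and Theorem 1 applies along that subsequence.

For Corollary 2, first let $q\ge8/3$. Condition (2) and $R_{(s)}=O(n)$ imply $p=o(n^{1/4})=o(n^{1-2/\bar q})$. Also $pn^{4/\bar q-1}\le pn^{1/2}=o(\min_sR_{(s)})$. So case 4 of Theorem 3 applies with $\bar q$ moments. If $q<8/3$, take $p=2$ and $\xi_n=n^{4/q-1}$. Then (N.3) implies (2), and Theorem 1 shows that no rule is loss efficient. □
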